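\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Sat}{Sat}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}

\title{The critical moment of the process noise\\ in secure state estimation of linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large innovation may come from an attack on a sensor or from a true jump of the state. This paper determines what that ambiguity costs. We study linear time-invariant systems with i.i.d.\ noise. Measurements are lost or attacked at random times, which are independent of the noise and satisfy a mixing condition. The attack values are arbitrary, and the goal is a bounded error moment of order $r>0$.
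Under a condition on the plant and the channel which, for Gaussian noise, is necessary up to its equality case, we identify a critical order $a^*\in[r,2r)$. If the process noise has a finite moment of order greater than $a^*$, a finite-memory proximal observer with a threshold tuned online achieves the goal. For each $a\in[r,a^*)$, some noise law with a finite moment of order $a$ defeats every estimator.
When each measurement is attacked independently with a small positive probability, $a^*>r$ for exponentially unstable plants. Finite variance then no longer guarantees a finite mean square error.
For one full-state sensor, independent attack times, and semisimple eigenvalues on and outside the unit circle, we obtain a necessary and sufficient condition on the noise law. It is a Lorentz space condition for the unstable modes and an $L^r\log L$ condition for the marginal ones.
\end{abstract}

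\section{Introduction}
A secure state estimator has to distrust large innovations, since an attacker can produce them. The proximal observers of Bako, Nadri, Andrieu and Zhang \cite{BNAZ} do so by minimizing a nonsmooth loss, which saturates the correction. Their error is proved to be bounded under attack when the plant is exponentially stable and the process noise is bounded. The authors ask how to tune such observers online, and how to obtain an error that is both stabilized and insensitive to the size of the attack.

The second question depends on the process noise. A true jump of the state also causes a large innovation, and an unstable plant amplifies the error for as long as the observer hesitates. Assuming a moderate process noise sets this conflict aside. Here we ask how moderate the noise has to be.

Earlier work falls into three groups. The first deals with attacks when the noise is absent, bounded or Gaussian. It contains batch estimators \cite{Fawzi,Kircher}, online estimators for a fixed set of attacked sensors \cite{Nakahira}, and a recent moving horizon scheme with a local guarantee \cite{Yao}. The closest model to ours is that of Chen, Koehler, Moitra and Yau \cite{Chen}, where attack times are random and attack values are adversarial. Their noise is Gaussian and their state matrix has bounded powers.
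The second group finds exact limits for unstable plants when the received data can be trusted. For packet losses, the critical probability discovered in \cite{Sinopoli} was characterized in \cite{Park} and extended to general loss processes in \cite{Marelli}. The Kalman filter in these works needs only second moments. Under data rate constraints, any noise moment of order greater than $r$ suffices to bound a state moment of order $r$ \cite{Nair,Kostina}.
The third group belongs to robust statistics, where outliers in the dynamics and in the measurements have been distinguished since \cite{Fox}. Filters addressing both kinds are proposed in \cite{Ruckdeschel,Fisch}. We know of no published characterization of when both can be tolerated.

This paper shows that attacks consume moments of the process noise, and computes how many. Consider the scalar plant $x_{t+1}=\varrho x_t+w_t$ with $\varrho>1$. Let each measurement of $x_t$ be attacked independently with probability $p\in(0,\frac12)$, and put $q=1-p$. If $2\sqrt{pq}\,\varrho^r<1$, there is a unique $s\in(\frac12,1)$ with
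\begin{equation}\label{eq:s}
\varrho^r\big(p^sq^{1-s}+p^{1-s}q^s\big)=1 .
\end{equation}
Suppose that the initial state and the dense measurement noise have finite moments of order $2r$, and that $w_0$ has one of order $r$. We prove that a bounded error moment of order $r$ is achievable if and only if
\[
\int_0^\infty x^{r-1}\,\PP(|w_0|>x)^s\,dx<\infty .
\]
The critical moment is therefore $r/s$, which lies strictly between $r$ and $2r$.

Theorems \ref{thm:suff} and \ref{thm:nec} determine the critical moment for general linear time-invariant plants with any number of sensors. They allow losses and attacks that are correlated across sensors and, subject to a mixing condition, over time. Above the critical moment, a saturated proximal update suffices. These two theorems leave equality cases open. For full-state measurements, Theorem \ref{thm:exact} also decides the noise laws that lie at the critical moment.

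Several ingredients are borrowed. Our measure of confusion is a Chernoff coefficient \cite{Chernoff} of a least favorable pair, in the spirit of \cite{HS}. The grouping of eigenvalues follows the eigenvalue cycles of \cite{Park}. Adaptive scales are used in quantized control \cite{Brockett,Nair} and in observers with dynamic saturation \cite{AZ}. Our scale update is inspired by the majority vote counter of \cite{BM} and by soft decision decoding \cite{Forney}. The estimator of Theorem \ref{thm:exact} combines sequential tests \cite{Wald}, tests between balls \cite{Birge} and Lepski's selection rule \cite{Lepski}. The logarithm in that theorem is akin to the detection delay of \cite{Lorden}.

\subsection{Outline of the paper}
Section \ref{sec:problem} states the problem. Section \ref{sec:main} defines the critical moment, constructs and analyzes the observer, and proves the converse. Section \ref{sec:special} gives closed forms and the exact condition on the noise law. Two technical lemmas are proved in the appendix.

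\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\rho(A)$ for the spectral radius of $A$. The radial saturation is $\Sat_\lambda(e)=e\min(1,\lambda/\|e\|)$, with $\Sat_\lambda(0)=0$. The total mass of a measure $\pi$ is $|\pi|$. The letter $c$ stands for positive constants that may change from line to line. They never depend on time or on the attack values.

\subsection{Mathematical preliminaries}
The proximal step associated with the distance to a point $Z$ is a saturation:
\begin{equation}\label{eq:prox}
\argmin_{z}\Big[\tfrac12\|z-\chi\|^2+\lambda\|z-Z\|\Big]=\chi+\Sat_\lambda(Z-\chi).
\end{equation}
We use strong duality, with existence of multipliers, for convex programs that satisfy Slater's condition \cite[Sec.~28]{Rock}. We also use the following theorem of Schmidt \cite{Schmidt}.

\smallskip\noindent
\emph{For each $n$ there is a number $z(n)$ with the following property. Consider a nonzero complex linear recurrence sequence of order at most $n$. If its characteristic roots are nonzero, and no ratio of two distinct roots is a root of unity, then at most $z(n)$ of its terms vanish.}

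\section{Secure state estimation problem}\label{sec:problem}
Consider a plant observed by $m$ possibly vector-valued sensors,
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+w_t,\qquad y_{ti}=C_ix_t+\nu_{ti}+\zeta_{ti},\quad i=1,\dots,m,
\end{equation}
where $x_t\in\R^n$. Each \emph{sample} $(t,i)$ has a random status $\theta_{ti}$, which is \emph{clean}, \emph{attacked} or \emph{lost}. The estimator is told which samples are lost and receives the values of the others. It is not told which samples are attacked. We write $\theta_t=(\theta_{ti})_i$ and $\nu_t=(\nu_{ti})_i$. For a word $\theta$ of consecutive status vectors, $P(\theta)$ denotes its probability. The order $r>0$ is fixed, and the following holds throughout.

\medskip\noindent\textbf{Assumptions.}
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} The state $x_0$ and the sequences $\{w_t\}$, $\{\nu_t\}$, $\{\theta_t\}$ are mutually independent. The sequences $\{w_t\}$ and $\{\nu_t\}$ are i.i.d., $\E\|w_0\|^r<\infty$, and $\E\|x_0\|^{2r}<\infty$.
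\item\label{A2} The sequence $\{\theta_t\}$ is stationary. There is $\kappa\ge1$ such that the concatenation $\theta\theta'$ of any two words satisfies
\[
\kappa^{-1}P(\theta)P(\theta')\le P(\theta\theta')\le\kappa P(\theta)P(\theta').
\]
\end{enumerate}
Assumption \ref{A2} holds with $\kappa=1$ when the vectors $\theta_t$ are i.i.d., whatever the dependence between sensors. It also holds for stationary Markov chains with positive transition probabilities.

An \emph{attack} is any random sequence $\{\zeta_{ti}\}$ that vanishes outside the attacked samples. It may use extra randomness and may depend on all the variables in \ref{A1}, future ones included. An \emph{estimator} makes $\hat x_t$ a measurable function of the data up to time $t$. Its design may use the laws in \ref{A1}. Its \emph{risk} is
\[
\Risk=\sup_{\text{attacks}}\ \sup_{t\ge0}\ \E\|\hat x_t-x_t\|^r .
\]

\smallskip\noindent\textbf{Problem.} Given the plant and the law of the statuses, find the laws of $w_0$ for which a finite risk is achievable, and construct an observer that achieves it.

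\section{Proximal observers and the critical moment}\label{sec:main}

\subsection{Definition of the critical moment}
Let $\Omega_T$ be the set of words of length $T$ with positive probability, and let $K\subset\{0,\dots,T-1\}\times\{1,\dots,m\}$. For $\theta,\theta'\in\Omega_T$, write $\theta\sim_K\theta'$ if the two words have the same lost samples and no sample of $K$ is clean in both. Under such words, two trajectories whose outputs differ only on $K$ can generate the same data. For $s\in(0,1)$ define
\begin{equation}\label{eq:b}
b_s(K)=\max\sum_{\theta\sim_K\theta'}\pi_0(\theta,\theta')^{1-s}\,\pi_1(\theta,\theta')^{s}.
\end{equation}
The maximum is taken over nonnegative $\pi_0,\pi_1$ with $\sum_{\theta'}\pi_0(\theta,\theta')\le P(\theta)$ and $\sum_{\theta}\pi_1(\theta,\theta')\le P(\theta')$. We denote by $KK'$ the set obtained by placing two windows side by side, and by $K^N$ the $N$-fold repetition of $K$.

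\begin{lem}\label{lem:b}
\begin{enumerate}[label=(\alph*)]
\item We have $b_s(K)=b_{1-s}(K)\le1$, and $s\mapsto b_s(K)$ is log-convex.
\item Suppose that $\phi_0,\phi_1:\Omega_T\to[0,\infty)$ satisfy
\begin{equation}\label{eq:dual}
\phi_0(\theta)^{1-s}\phi_1(\theta')^s\ge1\quad\text{whenever }\theta\sim_K\theta'.
\end{equation}
Then $b_s(K)\le(\E\phi_0)^{1-s}(\E\phi_1)^s$. Some such pair has $\E\phi_0=\E\phi_1=b_s(K)$.
\item We have $\kappa^{-1}b_s(K)b_s(K')\le b_s(KK')\le\kappa\, b_s(K)b_s(K')$. The limit $\beta_s(K)=\lim_N b_s(K^N)^{1/N}$ exists, and $\kappa^{-1}\beta_s(K)^N\le b_s(K^N)\le\kappa\,\beta_s(K)^N$.
\end{enumerate}
\end{lem}
The proof is in Appendix \ref{app:b}. When $\kappa=1$ we have $\beta_s(K)=b_s(K)$, the value of a finite convex program.

Choose an integer $L\ge1$ such that $(\mu/\mu')^L=1$ whenever the ratio $\mu/\mu'$ of two nonzero eigenvalues of $A$ is a root of unity. Let $\mathcal M$ be the set of moduli $\varrho\ge1$ of eigenvalues of $A$. For $\varrho\in\mathcal M$, let $\Pi_\varrho$ be the real spectral projector of $A$ associated with the eigenvalues of modulus $\varrho$. To a complex eigenvector $v$ of $A^L$ we attach the samples that see it,
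\[
K(v)=\{(k,i):\ 0\le k<L,\ C_iA^kv\ne0\}.
\]
Let $\mathcal K_\varrho$ be the finite family of the sets $K(v)$ for which the eigenvalue of $v$ has modulus $\varrho^L$. Put
\[
\Theta_\varrho(s)=\varrho^{rL}\max_{K\in\mathcal K_\varrho}\beta_s(K).
\]
By Lemma \ref{lem:b}, $\Theta_\varrho$ is convex on $(0,1)$ and symmetric about $\frac12$.

\begin{definition}[Critical moment]
If $\Theta_\varrho(\frac12)<1$, let
\[
s_\varrho=\sup\{s\in[\tfrac12,1):\ \Theta_\varrho(s)<1\},\qquad a_\varrho=r/s_\varrho .
\]
If this holds for all $\varrho\in\mathcal M$, let $a^*=\max_{\varrho\in\mathcal M}a_\varrho$, with $a^*=r$ when $\mathcal M$ is empty.
\end{definition}
Convexity gives $s_\varrho\in(\frac12,1]$, hence $a_\varrho\in[r,2r)$. It also gives
\begin{equation}\label{eq:sign}
\Theta_\varrho<1\ \text{ on }[\tfrac12,s_\varrho),\qquad \Theta_\varrho>1\ \text{ on }(s_\varrho,1).
\end{equation}

\subsection{The observer}\label{sec:observer}
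We run one observer for each $\varrho\in\mathcal M$. Fix $\varrho$ with $\Theta_\varrho(\frac12)<1$ and write $\Pi=\Pi_\varrho$. Take $a\in(a_\varrho,2r]$ and $s=r/a$. By \eqref{eq:sign}, we can choose $\gamma$ with
\begin{equation}\label{eq:gamma}
\max_{K\in\mathcal K_\varrho}\beta_s(K)<\gamma<\varrho^{-rL}.
\end{equation}
The data are processed in blocks of length $T=NL$. The next lemma, proved in Appendix \ref{app:score}, provides a score that measures how implausible a word is.

\begin{lem}\label{lem:score}
There are constants $J$ and $c$ such that, for every $N\ge1$, some function $\Phi:\Omega_T\to[\gamma^N,\infty)$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\E\Phi\le cN^J\gamma^N$.
\item Let $\theta,\theta'$ have the same lost samples. Suppose that some $e\in\R^n$ with $\Pi e\ne0$ satisfies $C_iA^te=0$ at every sample $(t,i)$ that is clean in both. Then $\Phi(\theta)^{1-s}\Phi(\theta')^s\ge1$.
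\end{enumerate}
\end{lem}

The observer has two parameters, $N$ and a tolerance $\tau>0$. Between blocks it stores an estimate $\chi_k$ of $\Pi x_{kT}$ and a scale $\sigma_k$. Initially $\chi_0=0$ and $\sigma_0=\tau$. Block $k$ consists of the times $kT,\dots,kT+T-1$ and is processed as follows.

\smallskip\noindent\textbf{Decoding.} Say that $(z,\theta)\in\R^n\times\Omega_T$ \emph{fits} if $\theta$ has the observed losses and $\|y_{kT+t,i}-C_iA^tz\|\le\tau$ at each sample $(t,i)$ that is clean in $\theta$. Take a fitting pair $(\hat z,\hat\theta)$ that minimizes $\Phi(\hat\theta)$. Break ties by a fixed order on words and then by the norm of $z$. Put
\[
Z=A^T\Pi\hat z,\qquad h=\min\big(1,\Phi(\hat\theta)\big).
\]
If no pair fits, put $Z=0$ and $h=1$. A small $h$ expresses high confidence in $Z$.

\smallskip\noindent\textbf{Prediction.} With $G=\|A^T\Pi\|\ge1$, put $\chi^-=A^T\chi_k$ and $\sigma^-=G\sigma_k$.

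\smallskip\noindent\textbf{Measurement update.} Apply the proximal step \eqref{eq:prox} and update the scale:
\begin{align}
\lambda&=\sigma^-h^{-1/(a-r)}, & \chi_{k+1}&=\chi^-+\Sat_\lambda(Z-\chi^-),\label{eq:up1}\\
D&=\max\big(\sigma^-,\|\chi_{k+1}-\chi^-\|\big), & \sigma^+&=\big(h\,(\sigma^-)^{r-a}D^a\big)^{1/r},\qquad \sigma_{k+1}=\max(\tau,\sigma^+).\label{eq:up2}
\end{align}

For $0\le t<T$, the estimate of $\Pi x_{kT+t}$ is $A^t\chi_k$. The state estimate is the sum of these estimates over $\varrho\in\mathcal M$.

\subsection{Stability analysis}
We use the Lyapunov function
\[
V(e,\sigma)=\max\big(\sigma^r,\ \sigma^{r-a}\|e\|^a\big).
\]
It penalizes a large scale, which helps the attacker, and an error far above the scale, which is slow to correct. Since $a>r$, we have $V(e,\sigma)\ge\|e\|^r$, and
\begin{equation}\label{eq:V}
V(e+e',\sigma)\le2^a\big(V(e,\sigma)+\sigma^{r-a}\|e'\|^a\big),\qquad V\big(e,\max(\sigma,\tau)\big)\le V(e,\sigma)+\tau^r .
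\end{equation}
The next lemma compares the gain from a correct $Z$ with the loss from an arbitrary one.

\begin{lem}\label{lem:step}
For $r<a\le2r$ and $0<h\le1$, the update \eqref{eq:up1}--\eqref{eq:up2} satisfies
\begin{align}
V(Z-\chi_{k+1},\sigma^+)&\le h\,V(Z-\chi^-,\sigma^-),\label{eq:gain}\\
V(x-\chi_{k+1},\sigma^+)&\le2^a\,h^{-r/(a-r)}\,V(x-\chi^-,\sigma^-)\qquad\text{for all }x.\label{eq:loss}
\end{align}
\end{lem}
\begin{proof}
By homogeneity we may take $\sigma^-=1$. Then $h=\lambda^{r-a}$, $1\le D\le\lambda$, and $(\sigma^+)^r=hD^a\le D^r$.

Let $d=\|Z-\chi^-\|$. If $d\le\lambda$, then $\chi_{k+1}=Z$ and both sides of \eqref{eq:gain} equal $hD^a$. If $d>\lambda$, then $D=\sigma^+=\lambda$ and the left side is at most $\lambda^{r-a}d^a=hd^a$. This proves \eqref{eq:gain}.

Let $e=x-\chi^-$. Both $\sigma^+$ and $\|x-\chi_{k+1}\|$ are at most $\|e\|+D\le2D\max(1,\|e\|)$. Hence the left side of \eqref{eq:loss} is at most $2^a(\sigma^+)^{r-a}D^a\,V(e,1)$. Moreover,
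\[
(\sigma^+)^{r-a}D^a=h^{-(a-r)/r}D^{a(2r-a)/r}.
\]
This is nondecreasing in $D$ because $a\le2r$. At $D=\lambda$ it equals $\lambda^r=h^{-r/(a-r)}$.
\end{proof}

\begin{thm}[Sufficiency]\label{thm:suff}
Let \ref{A1}--\ref{A2} hold. Suppose that, for each $\varrho\in\mathcal M$, we have $\Theta_\varrho(\frac12)<1$ and $\E\|\Pi_\varrho w_0\|^a<\infty$ for some $a>a_\varrho$. If each modal observer uses a large enough $N$ and then a large enough $\tau$, the observer of Section \ref{sec:observer} has finite risk.
\end{thm}
No moment of the dense measurement noise $\nu_t$ is required.

\begin{proof}
The stable part of the state has a bounded moment of order $r$ by \ref{A1}. It therefore suffices to treat one $\varrho\in\mathcal M$. Decreasing $a$ if necessary, we assume $a\le2r$. Let $\theta^{(k)}$ be the true word of block $k$, and put
\begin{gather*}
V_k=V(\Pi x_{kT}-\chi_k,\sigma_k),\qquad X=A^T\Pi x_{kT},\qquad \omega_k=\Pi x_{(k+1)T}-X,\\
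\xi_k=\max_{0\le t<T,\ i}\big\|C_i(x_{kT+t}-A^tx_{kT})+\nu_{kT+t,i}\big\|.
\end{gather*}
The variables $\omega_k$ and $\xi_k$ depend only on the noise in block $k$. Their laws do not depend on $k$, and $\E\|\omega_k\|^a<\infty$.

\emph{Step 1: two bounds on $V_{k+1}$.} Since $\chi_k$ lies in the range of $\Pi$, we have $V(X-\chi^-,\sigma^-)\le G^rV_k$. Both $\sigma^-$ and $\sigma_{k+1}$ are at least $\tau$. Thus \eqref{eq:V}, together with \eqref{eq:loss} at $x=X$, always gives
\begin{equation}\label{eq:bad}
V_{k+1}\le4^aG^r\,h^{-r/(a-r)}\,V_k+c\,(1+\|\omega_k\|^a).
\end{equation}
Let $c_N$ be the constant defined in Step 2. If $\|Z-X\|\le c_N\tau$, we can instead use \eqref{eq:V} to pass from $X+\omega_k$ to $Z$, apply \eqref{eq:gain}, and use \eqref{eq:V} again to pass from $Z$ to $X$. This gives
\begin{equation}\label{eq:good}
V_{k+1}\le4^aG^r\,h\,V_k+c\,(1+\|\omega_k\|^a).
\end{equation}
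In these two bounds $c$ may depend on $N$ and $\tau$.

\emph{Step 2: the decoder.} Call a set $I$ of samples of a block \emph{informative} if $C_iA^te=0$ for all $(t,i)\in I$ implies $\Pi e=0$. There are finitely many such sets. So there is $c_N$ with $\|A^T\Pi e\|\le\frac12c_N\max_{(t,i)\in I}\|C_iA^te\|$ for all $e$ and all informative $I$.

Suppose that $\xi_k\le\tau$. Then $(x_{kT},\theta^{(k)})$ fits, so $h\le\Phi(\hat\theta)\le\Phi(\theta^{(k)})$. Let $I$ be the set of samples that are clean in both $\hat\theta$ and $\theta^{(k)}$. On $I$ we have $\|C_iA^t(\hat z-x_{kT})\|\le2\tau$. There are two cases.
\begin{itemize}
\item If $I$ is informative, then $\|Z-X\|\le c_N\tau$. So \eqref{eq:good} holds, with $h\le\Phi(\theta^{(k)})$.
\item Otherwise, Lemma \ref{lem:score}(b) gives $\Phi(\theta^{(k)})^{1-s}\Phi(\hat\theta)^s\ge1$. Hence $\Phi(\theta^{(k)})$ is at least $1$ and at least $\Phi(\hat\theta)^{-s/(1-s)}$. Since $s/(1-s)=r/(a-r)$, we get $h^{-r/(a-r)}\le\Phi(\theta^{(k)})$ in \eqref{eq:bad}.
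\end{itemize}
If $\xi_k>\tau$, we use \eqref{eq:bad} with $h\ge\gamma^N$. In all cases, and for every attack,
\begin{equation}\label{eq:rec}
V_{k+1}\le M_kV_k+c\,(1+\|\omega_k\|^a),\qquad M_k=4^aG^r\Big(\Phi(\theta^{(k)})+\gamma^{-Nr/(a-r)}\mathbf 1\{\xi_k>\tau\}\Big).
\end{equation}

\emph{Step 3: averaging.} We have $G\le cN^n\varrho^{NL}$ with $c$ independent of $N$. By Lemma \ref{lem:score}(a) and \eqref{eq:gamma}, $\kappa4^aG^r\E\Phi\le\frac14$ for large $N$. For such an $N$ and large $\tau$, we get $\kappa\,\E M_k\le\frac12$.

Define $U_k$ by $U_0=V_0$ and by the recursion \eqref{eq:rec} with equality. Then $V_k\le U_k$. Moreover, $U_k$ depends only on $x_0$ and on the noise and statuses before block $k$, and not on the attack values. By \ref{A1} and \ref{A2}, $\E[M_kU_k]\le\kappa\,\E M_k\,\E U_k$. Hence $\E U_{k+1}\le\frac12\E U_k+c$. Since $\E U_0<\infty$,
\[
\sup_k\E\|\Pi x_{kT}-\chi_k\|^r\le\sup_k\E U_k<\infty
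\]
uniformly over attacks. Predicting fewer than $T$ steps ahead keeps this moment bounded.
\end{proof}

\begin{rem}
The memory and the work per block do not grow with time. The decoding step is combinatorial, however. As written, it solves one convex feasibility problem for each word in $\Omega_T$, and we claim no polynomial bound on its cost. The related problem with a fixed set of attacked sensors is NP-hard \cite{Mao}.
\end{rem}

\subsection{Necessity of the critical moment}
A \emph{history} up to time $t$ is a value of $(x_0,w_0,\dots,w_{t-1},\nu_0,\dots,\nu_t,\theta_0,\dots,\theta_t)$. It determines the \emph{honest value} $C_ix_k+\nu_{ki}$ of each sample with $k\le t$. All our lower bounds rest on the following observation.

\begin{lem}\label{lem:pair}
Let $\mathsf m$ be a finite measure on pairs of histories up to time $t$, whose two marginals are bounded above by the true law. Suppose that paired histories have the same lost samples, and the same honest value at every sample that is clean in both. Then one can assign data to each pair and find two attacks, one for each member of the pair, with the following property. Under each attack, the law of (history, data) is bounded below by the $\mathsf m$-law of (that member, assigned data).
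\end{lem}
\begin{proof}
At samples that are clean in the first history, assign its honest value. At the other received samples, assign the honest value of the second history. These data agree with each history on its clean samples, so each history produces them with admissible attack values. For each member, complete the resulting measure by setting $\zeta=0$ on the difference between the true law and the corresponding marginal of $\mathsf m$.
\end{proof}
Paired histories receive the same estimate. So, in any seminorm, one of the two errors is at least half the distance between the two states.

For $K\subset\{0,\dots,L-1\}\times\{1,\dots,m\}$, let $\mathcal U(K)$ be the space of directions seen only by the samples in $K$ and their repetitions:
\[
\mathcal U(K)=\{d\in\R^n:\ C_iA^{k+jL}d=0\ \text{ for all } j\ge0\text{ and all }(k,i)\notin K,\ 0\le k<L\}.
\]

\begin{thm}[Necessity]\label{thm:nec}
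Let \ref{A1}--\ref{A2} hold, let $\varrho\in\mathcal M$, and let $K$ be as above. Suppose that $w_0$ is distributed as $w'+w''$, where $w'$ and $w''$ are independent and $w''\in\mathcal U(K)$. Every estimator has infinite risk in each of the following cases:
\begin{enumerate}[label=(\roman*)]
\item for some $a\in(r,2r]$, $\varrho^{rL}\beta_{r/a}(K)>1$ and $\E\|\Pi_\varrho w''\|^a=\infty$;
\item $\varrho^{rL}\beta_{1/2}(K)>1$ and $\Pi_\varrho w''$ is not almost surely constant.
\end{enumerate}
\end{thm}
\begin{proof}
Write $\Pi=\Pi_\varrho$. Let $s=r/a$ in case (i) and $s=\frac12$ in case (ii), and write $\beta=\beta_s(K)$. Pick $\tilde\varrho\in(0,\varrho)$ with $\tilde\varrho^{rL}\beta>1$. The inverse of $A$ on the range of $\Pi$ has spectral radius $1/\varrho$. Hence $\|A^td\|\ge c\,\tilde\varrho^{\,t}\|\Pi d\|$ for all $t$ and $d$.

Call $\pi$ a $(u_0,u_1)$-\emph{matching} if, for some $N$, it is a measure on the pairs $\theta\sim_{K^N}\theta'$ with marginals at most $u_0P$ and $u_1P$. Its value is $\val\pi=\tilde\varrho^{\,rLN}|\pi|$. Transposing a matching exchanges $u_0$ and $u_1$. By \ref{A2}, two matchings can be concatenated by taking their product and dividing it by $\kappa$. The parameters $u_0,u_1$ then multiply, and the new value is the product of the values divided by $\kappa$.

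\emph{Step 1: matchings bound the risk.} Let $B_0,B_1$ be Borel sets such that $\|\Pi(v_0-v_1)\|\ge\delta$ for all $v_0\in B_0$ and $v_1\in B_1$. Suppose that $\PP(w''\in B_i)\ge u_i>0$ for $i=0,1$. We claim that every $(u_0,u_1)$-matching satisfies
\begin{equation}\label{eq:match}
\Risk\ge c\,\delta^r\val\pi,
\end{equation}
where $c$ does not depend on $\pi$, $B_0$, $B_1$ or $\delta$.

We pair histories up to time $T=NL$. The two words at times $1,\dots,T$ are distributed according to $\pi/\kappa$. The two values $v_0,v_1$ of the summand $w''$ of $w_0$ are drawn independently from its law conditioned on $B_0$ and on $B_1$. All other variables, including $w'$ and $\theta_0$, are common to both histories and are drawn independently from their own laws. By \ref{A2}, both marginals are bounded by the true law.

The states at time $1+k$ differ by $A^k(v_1-v_0)$, and $v_1-v_0\in\mathcal U(K)$. So the honest values differ only on the copy of $K^N$ that starts at time $1$, and Lemma \ref{lem:pair} applies. The states at time $T$ are at least $c\,\delta\tilde\varrho^{\,T}$ apart. Adding the two expected errors gives \eqref{eq:match}.

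\emph{Step 2: a good matching.} We show that there are an integer $j\ge0$ and a $(1,e^{-j})$-matching $\pi$ with
\begin{equation}\label{eq:goodmatch}
\val\pi\ge2\kappa\,e^{-sj}.
\end{equation}
Take $\pi_0,\pi_1$ optimal in \eqref{eq:b} for $K^N$, so that the sum there is at least $\beta^N/\kappa$. Sort the pairs with $\pi_0\pi_1>0$ into classes, according to whether $\pi_1\ge\pi_0$ and to the value of $j=\lfloor|\ln(\pi_1/\pi_0)|\rfloor$. The restriction $\pi$ of $\min(\pi_0,\pi_1)$ to a class is a $(1,e^{-j})$-matching, possibly after transposition. In particular $|\pi|\le e^{-j}$.

Since $s\ge\frac12$, a class contributes at most $e^{s(j+1)}|\pi|\le e^{1-(1-s)j}$ to the sum. So there is $c_1$, independent of $N$, such that the classes with $j>c_1N$ contribute at most $\beta^N/(2\kappa)$ in total. One of the remaining classes then has $e^{sj}|\pi|\ge c\,\beta^N/N$. Taking $N$ large gives \eqref{eq:goodmatch}.

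In case (ii), concatenate this matching with its transpose and multiply the result by $e^j$. We obtain a $(1,1)$-matching of value at least $4\kappa$. So in case (ii) we may take $j=0$.

\emph{Step 3: conclusion.} Concatenating $k$ copies of $\pi$ gives a $(1,e^{-jk})$-matching $\pi^{(k)}$ of value at least $2^ke^{-sjk}$.

Suppose that $j=0$. In both cases $\Pi w''$ is nonconstant, so there are sets $B_0,B_1$ as in Step 1, with $\delta>0$ and probabilities at least some $\varepsilon>0$. Applying \eqref{eq:match} to $\varepsilon\pi^{(k)}$ and letting $k\to\infty$ gives $\Risk=\infty$.

Suppose that $j\ge1$, so that we are in case (i). Choose $R_0>0$ such that $B_0=\{v:\|\Pi v\|\le R_0\}$ has probability at least $\frac12$. For $x\ge2R_0$, let $B_1=\{v:\|\Pi v\|>x\}$ and $u=\PP(w''\in B_1)\in(0,\frac12]$. Apply \eqref{eq:match} to $\frac12\pi^{(k)}$, with $k=\lceil j^{-1}\ln(1/u)\rceil$ and $\delta=x/2$. This gives
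\[
\Risk\ge c\,x^r\,\PP(\|\Pi w''\|>x)^{s'},\qquad s'=\max\big(s/2,\ s-j^{-1}\ln2\big)\in(0,s).
\]
If $\Risk$ were finite, the tail of $\|\Pi w''\|$ would be $O(x^{-r/s'})$ with $r/s'>a$. This contradicts $\E\|\Pi w''\|^a=\infty$.
\end{proof}

\begin{cor}\label{cor:main}
Let \ref{A1}--\ref{A2} hold.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\Theta_\varrho(\frac12)<1$ for all $\varrho\in\mathcal M$. If $a>a^*$, a finite risk is achievable for every noise law with $\E\|w_0\|^a<\infty$. If $r\le a<a^*$, there is a noise law with $\E\|w_0\|^a<\infty$ for which every estimator has infinite risk.
\item If $\Theta_\varrho(\frac12)>1$ for some $\varrho\in\mathcal M$, every estimator has infinite risk when $w_0$ is a nondegenerate Gaussian vector.
\end{enumerate}
\end{cor}
\begin{proof}
The first claim of (a) follows from Theorem \ref{thm:suff}. For the second, take $\varrho$ with $a_\varrho=a^*$, and $a'\in(a,a^*)$. By \eqref{eq:sign}, some $K(v)\in\mathcal K_\varrho$ has $\varrho^{rL}\beta_{r/a'}(K(v))>1$. A nonzero real or imaginary part $d$ of $v$ lies in $\mathcal U(K(v))$ and satisfies $\Pi_\varrho d=d$. Apply Theorem \ref{thm:nec}(i) to $w_0=\xi d$, where $\E|\xi|^a<\infty$ and $\E|\xi|^{a'}=\infty$.

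For (b), choose $d$ in the same way with $s=\frac12$. A nondegenerate Gaussian vector has an independent Gaussian summand along $d$, so Theorem \ref{thm:nec}(ii) applies.
\end{proof}

\begin{rem}[Stabilization]
Add an input term $Bu_t$ to \eqref{eq:sys}, with $(A,B)$ stabilizable. The response to the input is known and can be subtracted from the data. An estimator with finite risk, followed by a stabilizing state feedback, then keeps $\E\|x_t\|^r$ bounded. Conversely, under any output feedback, the negative of the response to the input estimates the free state with an error of norm $\|x_t\|$. So the same conditions govern stabilization in the moment of order $r$.
\end{rem}

\section{Some special cases}\label{sec:special}

\subsection{Independent and bursty attacks}
If no sample is ever attacked, $b_s(K)$ is the probability that all samples of $K$ are lost. It does not depend on $s$. The inequality $\Theta_\varrho<1$ is then a criterion of the kind found in \cite{Park,Marelli}, and $a^*=r$ whenever it holds for all $\varrho$. Losses alone therefore do not raise the critical moment. Attacks do, as the next formulas show.

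\begin{prop}\label{prop:formulas}
\begin{enumerate}[label=(\alph*)]
\item Let all statuses be independent. Let sensor $i$ be clean, attacked and lost with probabilities $q_i$, $p_i$ and $\epsilon_i$, where $0<p_i<q_i$. Then
\[
\beta_s(K)=\prod_{(k,i)\in K}\big(\epsilon_i+p_i^sq_i^{1-s}+p_i^{1-s}q_i^s\big).
\]
\item Let $m=L=1$, and let $K$ be the single sample of a period. Let the status be a stationary Markov chain on $\{0,1\}$, where $0$ is clean and $1$ is attacked, with transition probabilities $P_{uv}>0$ and $P_{00}>P_{11}$. Then $\beta_s(K)$ is the spectral radius of the $2\times2$ matrix with entries $P_{uv}^{1-s}P_{1-u,1-v}^{s}$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\bar\theta$ be obtained from $\theta$ by exchanging clean and attacked on $K^N$. Put $\Sigma_N=\sum_\theta P(\theta)^{1-s}P(\bar\theta)^s$. Placing $\pi_0=P(\theta)$ and $\pi_1=P(\bar\theta)$ on the pairs $(\theta,\bar\theta)$ gives $b_s(K^N)\ge\Sigma_N$.

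Let $W_i(\theta)$ be the number of attacked samples of sensor $i$ in $K^N$ minus the number of clean ones. Put $\Lambda=\prod_i(q_i/p_i)^{W_i}$ in case (a), and $\Lambda=(P_{00}/P_{11})^{W_1}$ in case (b). If $\theta\sim_{K^N}\theta'$, then $W_i(\theta)+W_i(\theta')\ge0$ for each $i$. So $\phi_0=\Lambda^s$ and $\phi_1=\Lambda^{1-s}$ satisfy \eqref{eq:dual}.

In case (a), $\Lambda(\theta)=P(\bar\theta)/P(\theta)$. In case (b) the same holds up to factors bounded independently of $N$, because the numbers of transitions $01$ and $10$ in a word differ by at most one. Hence $\E\phi_0$ and $\E\phi_1$ are at most $c\,\Sigma_N$, and Lemma \ref{lem:b}(b) gives $b_s(K^N)\le c\,\Sigma_N$. The stated expressions are the growth rates of $\Sigma_N$.
\end{proof}

In case (a), $\beta_s(K)\to1$ as $s\to1$. Hence $a_\varrho>r$ whenever $\varrho>1$ and $a_\varrho$ is defined, however small the attack probabilities are.

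Now take one sensor with matrix $C$, no losses, and independent attacks of probability $p\in(0,\frac12)$. Put $q=1-p$. Assume that $(A,C)$ is detectable, that $L=1$ is admissible, and that $2\sqrt{pq}\,\rho(A)^r<1$. Then $s_\varrho$ solves \eqref{eq:s}, that is,
\begin{equation}\label{eq:sclosed}
s_\varrho=\frac12+\frac{\arcosh\big(1/(2\sqrt{pq}\,\varrho^r)\big)}{\ln(q/p)} .
\end{equation}
Here $\mathcal U(K)=\R^n$, so Theorem \ref{thm:nec} applies to every noise law, with $w'=0$. A finite risk is achievable if each $\Pi_\varrho w_0$ has a finite moment of some order above $a_\varrho$. It is not achievable if one of them has an infinite moment of some order below $a_\varrho$. For example, with $r=2$ and $\varrho=1.2$, the critical moment is about $2.18$ for $p=0.01$ and about $2.66$ for $p=0.1$. It tends to $4$ as $2\sqrt{pq}\,\varrho^2$ approaches $1$.

\subsection{Full-state measurements: the exact condition on the noise}
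When a clean sample determines the state up to the dense noise, the gap at the critical moment can be closed.

\begin{thm}\label{thm:exact}
Let \ref{A1} hold with $m=1$, $C$ of full column rank and $\E\|\nu_0\|^{2r}<\infty$. Suppose that no sample is lost and that samples are attacked independently with probability $p\in(0,\frac12)$. Suppose also that the eigenvalues of $A$ of modulus at least $1$ are semisimple, and that $2\sqrt{pq}\,\rho(A)^r<1$. Define $s_\varrho$ by \eqref{eq:sclosed}. Some estimator has finite risk if and only if, for each $\varrho\in\mathcal M$,
\begin{align}
\int_0^\infty x^{r-1}\,\PP(\|\Pi_\varrho w_0\|>x)^{s_\varrho}\,dx&<\infty &&\text{if }\varrho>1,\label{eq:lorentz}\\
\E\big[\|\Pi_\varrho w_0\|^r\ln(2+\|\Pi_\varrho w_0\|)\big]&<\infty &&\text{if }\varrho=1.\label{eq:llogl}
\end{align}
\end{thm}
Condition \eqref{eq:lorentz} says that $\|\Pi_\varrho w_0\|$ belongs to the Lorentz space $L^{a_\varrho,r}$. A tail of order $x^{-a_\varrho}(\ln x)^{-b}$ satisfies it exactly when $b>a_\varrho/r$. So a finite moment of order $a_\varrho$ is not enough. Unlike the observer of Section \ref{sec:observer}, the estimator constructed below stores all past measurements.

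\begin{proof}
Fix $\varrho\in\mathcal M$ and a time $t$. Write $\Pi=\Pi_\varrho$, $s=s_\varrho$ and $\ell=\ln(q/p)$. By semisimplicity, the range of $\Pi$ has a norm $|\cdot|$ with $|Az|=\varrho|z|$. Extend the noises and the statuses to negative times by independent copies. Let $S_k$ be the number of clean samples minus the number of attacked ones at the times $t,t-1,\dots,t-k+1$.

\emph{Step 1: estimates for the random walk when $\varrho>1$.} By \eqref{eq:s}, the densities $\varrho^{rk}e^{-s\ell S_k}$ define a new law $\mathbb Q$ under which $S$ is again a simple random walk. Its drift is negative because $s>\frac12$. So its expected number of visits to a point is bounded uniformly in the point, and it hits every negative integer. Consequently,
\begin{equation}\label{eq:hit}
\sum_{k\ge0}\varrho^{rk}\PP(S_k=i)\le c\,e^{s\ell i}\quad(i\in\mathbb Z),\qquad
\sum_{k\ge1}\varrho^{rk}\PP(S\text{ first hits }-i\text{ at }k)=e^{-s\ell i}\quad(i\ge1).
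\end{equation}
Since $\PP(S_k=i)=e^{\ell i}\PP(S_k=-i)$, the first sum is also at most $c\,e^{(1-s)\ell i}$. Summing over $i$ gives, for every $D\ge0$,
\begin{equation}\label{eq:green}
\sum_{k\ge0}\varrho^{rk}\Big[\PP(\ell S_k<-D)+e^{-D}\,\PP(\ell S_k\le D)\Big]\le c\,e^{-sD}.
\end{equation}

\emph{Step 2: an estimator of $\Pi x_t$.} Let $C^\dagger$ be a left inverse of $C$. Put $z_k=A^k\Pi C^\dagger y_{t-k}$ for $0\le k\le t$, and $z_k=0$ for $k>t$. Fix thresholds $D_{jk}\ge0$ for $j,k\ge0$, bounded in $k$ for each $j$. They are specified in Step 3.

For a point $z$, let $S^j_k(z)$ be the sum over $0\le i<k$ of $+1$ if $|z_i-z|\le2^j$, and of $-1$ otherwise. Say that $z$ \emph{passes scale $j$} if $\ell S_k^j(z)$ leaves $[-D_{jk},D_{jk}]$ at some $k$, and is positive the first time it does so. If $|z-z'|>2^{j+1}$, then $S^j_k(z)+S^j_k(z')\le0$ for all $k$. So $z$ and $z'$ cannot both pass scale $j$.

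Fix a dense sequence of candidates in the range of $\Pi$. Find the least $j_0$ such that some candidate passes all scales $j\ge j_0$, and output the first such candidate. If there is none, output $0$.

Let $z^*$ be the first candidate within distance $1$ of $\Pi x_t$. If $z^*$ passes all scales $j\ge j^*$, then the output also passes scale $j^*$, and the error is at most $2^{j^*+1}+1$. It therefore suffices to bound $\sum_j2^{rj}\PP(z^*\text{ fails scale }j)$ uniformly in $t$ and in the attack. Put
\[
\eta_i=|\Pi w_{t-i}|+|\Pi C^\dagger\nu_{t-i}|,\qquad Y_0=1+|\Pi x_0|,\qquad E_k=\varrho^kY_0+\sum_{i=0}^k\varrho^i\eta_i .
\]
The sequence $E_k$ is nondecreasing and independent of $S$. We have $|z_k-z^*|\le E_k$ whenever sample $t-k$ is clean or $k>t$.

Let $k_j$ be the first $k$ with $|\ell S_k|>D_{jk}$. It is at least $1$ and almost surely finite. If $E_{k_j-1}\le2^j$, then $S_k^j(z^*)\ge S_k$ for all $k\le k_j$. If in addition $S_{k_j}>0$, then $z^*$ passes scale $j$. So it remains to show that
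\begin{equation}\label{eq:target}
\sum_{j\ge0}2^{rj}\Big[\PP(S_{k_j}<0)+\PP(E_{k_j-1}>2^j)\Big]<\infty .
\end{equation}
This sum depends neither on $t$ nor on the attack.

\emph{Step 3: sufficiency.} First let $\varrho>1$ and assume \eqref{eq:lorentz}. For a nonnegative variable $X$, put $\mathcal I(X)=\int_0^\infty x^{r-1}\PP(X>x)^s\,dx$. Since $s>\frac12$, this is finite when $\E X^{2r}<\infty$. For positive weights $u_i$ with sum $1$, a union bound and $s\le1$ give $\mathcal I(\sum_iX_i)\le\sum_iu_i^{-r}\mathcal I(X_i)$. Hence $\mathcal I(\eta_0)<\infty$. With weights proportional to $\varrho^{-i/2}$, we also get $\mathcal I(Y)<\infty$ for $Y=Y_0+\sum_{i\ge0}\varrho^{-i}\eta_i$.

For $i\in\mathbb Z$, let $H_i=\max\big(\PP(Y>2^i),\min(1,2^{-2ri})\big)$. Then $0<H_i\le1$ and $\sum_{i\in\mathbb Z}2^{ri}H_i^s<\infty$. Choose
\[
D_{jk}=\ln(1/H_i),\qquad\text{where } i=\lfloor j-k\log_2\varrho\rfloor .
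\]
As $\varrho^{-k}E_k$ is stochastically smaller than $Y$, we have $\PP(E_k>2^j)\le e^{-D_{jk}}$. At $k=k_j-1$ we have $\ell S_k\le D_{jk}$. So the bracket in \eqref{eq:target} is at most
\[
\sum_{k\ge0}\Big[\PP(\ell S_k<-D_{jk})+e^{-D_{jk}}\,\PP(\ell S_k\le D_{jk})\Big].
\]
Each pair $(i,k)$ comes from at most one $j$, and $2^j\le2^{i+1}\varrho^k$. By \eqref{eq:green}, the sum in \eqref{eq:target} is at most $c\sum_i2^{ri}H_i^s<\infty$.

Now let $\varrho=1$ and assume \eqref{eq:llogl}. Choose $D_{jk}=2rj$. Since $e^{-\ell S_k}$ is a martingale, $\PP(S_{k_j}<0)\le e^{-2rj}$. The time $k_j$ is at most a sum of $\lfloor2rj/\ell\rfloor+1$ i.i.d.\ first passage times with exponential tails. So $\E k_j^u\le c_u(1+j)^u$ for each $u\ge1$.

If $E_{k-1}>R$, then $Y_0>R/3$, or one of $\eta_0,\dots,\eta_{k-1}$ exceeds $R/3$, or two of them exceed $R/(3k)$. Independence and Markov's inequality give
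\[
\PP(E_{k_j-1}>2^j)\le c\,(1+j)\,\PP(\eta_0>2^j/3)+c\,(1+j)^{2+2r}\,2^{-2rj}.
\]
Since $\E[\eta_0^r\ln(2+\eta_0)]<\infty$, we obtain \eqref{eq:target}. Summing the estimates over $\varrho\in\mathcal M$, and estimating the stable part by zero, proves sufficiency.

\emph{Step 4: necessity.} Suppose that some estimator has $\Risk<\infty$. We may assume that $\Pi w_0$ is unbounded. Put $F_j=\PP(|\Pi w_0|>2^j)$. Choose $R_0$ such that $B=\{v:|\Pi v|\le R_0\}$ has probability at least $\frac12$. We consider $j$ in a finite range $j_1\le j\le j_2$, where $j_1$ is a large fixed integer with $2^{j_1}\ge2R_0$.

For each such $j$ we will obtain two attacks from Lemma \ref{lem:pair}. Realize all these attacks conditionally independently given the history. Let $M$ be the largest of the resulting errors $|\Pi(\hat x_t-x_t)|$. Selecting the worst of finitely many attacks is itself an attack, so $\E M^r\le c\,\Risk$, with $c$ independent of $j_2$.

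First let $\varrho>1$. Put $i_j=\lceil\ell^{-1}\ln(1/F_j)\rceil$, and let $T_j^\pm$ be the first $k$ with $S_k=\pm i_j$. Exchanging clean and attacked on the last $k$ samples maps the event $\{T_j^-=k\}$ onto $\{T_j^+=k\}$. It multiplies probabilities by $e^{\ell i_j}\ge1/F_j$. For $1\le k\le t$, pair histories as follows.
\begin{itemize}
\item In the first history, the statuses have half their true law restricted to $\{T_j^-=k\}$, and $w_{t-k}$ is drawn from its law conditioned on $B$.
\item In the second, the last $k$ statuses are exchanged, and $w_{t-k}$ is drawn from its law conditioned on $|\Pi w_{t-k}|>2^j$.
\end{itemize}
All other variables are common. Sum these measures over $k$. The events involved are disjoint for different $k$, so both marginals are bounded by the true law. The honest values differ only on the last $k$ samples, none of which is clean in both histories. The two values of $\Pi x_t$ are at least $2^{j-1}\varrho^{k-1}$ apart. Lemma \ref{lem:pair} therefore gives
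\[
\sum_{\pm}\PP\big(T_j^\pm=k,\ 2^j\varrho^k\le4\varrho M\big)\ge\tfrac12\,\PP(T_j^-=k),\qquad1\le k\le t .
\]
Multiply by $(2^j\varrho^k)^r$ and sum over $j$ and $k$. The times $T_j^\pm$ are nondecreasing in $j$, so $2^j\varrho^{T_j^\pm}$ at least doubles when $j$ increases by one. The left side is therefore at most $c\,\E M^r$. Let $t\to\infty$ and then $j_2\to\infty$. By \eqref{eq:hit}, we obtain $\sum_{j\ge j_1}2^{rj}e^{-s\ell i_j}\le c\,\Risk$. Since $e^{-\ell i_j}\ge e^{-\ell}F_j$, this proves \eqref{eq:lorentz}.

Now let $\varrho=1$. Put $n_j=\lfloor rj\ln2/(2\ell)\rfloor$ and take $t\ge n_{j_2}$. By \ref{A1}, $F_j\le c\,2^{-rj}$. So, if $j_1$ is large enough, $n_j\ge1$ and $2n_jF_je^{\ell n_j}\le1$ for all $j\ge j_1$.

Let the first history have the true law, restricted to the event that exactly one of $|\Pi w_{t-1}|,\dots,|\Pi w_{t-n_j}|$ exceeds $2^j$. This event has probability at least $n_jF_j/2$. Obtain the second history by redrawing that noise vector from its law conditioned on $B$, and by exchanging clean and attacked on the last $n_j$ samples. The second marginal is at most $2n_jF_je^{\ell n_j}$ times the true law, so Lemma \ref{lem:pair} applies. The two values of $\Pi x_t$ are at least $2^{j-1}$ apart. Hence
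\[
2\,\PP(M\ge2^{j-2})\ge n_jF_j/2 .
\]
Multiply by $2^{rj}$, sum over $j$, and let $j_2\to\infty$. We obtain $\sum_{j\ge j_1}n_j2^{rj}F_j\le c\,\Risk$, which proves \eqref{eq:llogl}.
\end{proof}

\begin{rem}[Nonlinear dynamics]
Steps 1--3 also apply to $x_{t+1}=f_t(x_t)+w_t$, where each $f_t$ is $\varrho$-Lipschitz, $\varrho\ge1$ and $2\sqrt{pq}\,\varrho^r<1$. Take $\Pi=I$ and the Euclidean norm. Let $z_k$ be the noise-free prediction of $x_t$ from $C^\dagger y_{t-k}$, or from the initial state $0$ when $k>t$. The bound $|z_k-z^*|\le E_k$ is unchanged. So, with the same sensor and channel, \eqref{eq:lorentz} or \eqref{eq:llogl} remains sufficient for these systems.
\end{rem}

\section{Conclusion}
Under randomly timed attacks, the process noise that a linear plant can tolerate is governed by a critical moment between $r$ and $2r$. Above it, a saturated proximal update is enough, provided its threshold combines a running scale with the confidence of a block decoder. Below it, there are noise laws that no estimator can handle. For full-state measurements with independent attacks and semisimple modes, the admissible noise laws are characterized exactly.

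Three questions remain open. We have not treated the equality case $\Theta_\varrho(\frac12)=1$. We do not know the exact condition at the critical moment when the state is only partially measured. Finally, it would be useful to identify the plants for which the block decoder can be replaced by a polynomial-time procedure without raising the critical moment.

\appendix
\section{Some technical results}

\subsection{Proof of Lemma \ref{lem:b}}\label{app:b}
(a) H\"older's inequality gives $b_s\le1$. The relation $\sim_K$ is symmetric, so transposing and exchanging $\pi_0$ and $\pi_1$ gives $b_s=b_{1-s}$. For fixed $\pi_0,\pi_1$, the objective in \eqref{eq:b} is a nonnegative combination of exponentials in $s$. The feasible set does not depend on $s$, so the maximum is log-convex.

(b) If \eqref{eq:dual} holds, H\"older's inequality gives
\[
\sum\pi_0^{1-s}\pi_1^s\le\sum\big(\pi_0\,\phi_0(\theta)\big)^{1-s}\big(\pi_1\,\phi_1(\theta')\big)^s\le(\E\phi_0)^{1-s}(\E\phi_1)^s .
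\]
Problem \eqref{eq:b} is a concave maximization over the nonnegative orthant, and small positive $\pi_0,\pi_1$ are strictly feasible. Write the multipliers of the constraints as $(1-s)\phi_0(\theta)$ and $s\phi_1(\theta')$. The supremum of $u^{1-s}v^s-(1-s)\phi_0u-s\phi_1v$ over $u,v\ge0$ is $0$ if $\phi_0^{1-s}\phi_1^s\ge1$, and is infinite otherwise. By strong duality, some pair satisfying \eqref{eq:dual} has $(1-s)\E\phi_0+s\E\phi_1=b_s(K)$. The bound just proved forces equality between the weighted arithmetic and geometric means. Hence $\E\phi_0=\E\phi_1=b_s(K)$.

(c) By \ref{A2}, $\Omega_{T+T'}=\Omega_T\times\Omega_{T'}$. Two words are related by $\sim_{KK'}$ exactly when their first parts are related by $\sim_K$ and their second parts by $\sim_{K'}$. Products of optimal $\pi_0$'s and of optimal $\pi_1$'s, divided by $\kappa$, are feasible for $KK'$. This gives the lower bound. Products of the optimal functions in (b) satisfy \eqref{eq:dual} for $KK'$, and their means are at most $\kappa\,b_s(K)b_s(K')$. This gives the upper bound. Thus $\kappa\,b_s(K^N)$ is submultiplicative and $b_s(K^N)/\kappa$ is supermultiplicative in $N$. The remaining claims follow from Fekete's lemma. \qed

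\subsection{Proof of Lemma \ref{lem:score}}\label{app:score}
Put $J=n+Lm\,z(n)$.

\emph{Claim.} For each $e\in\R^n$ with $\Pi e\ne0$, there is $K\in\mathcal K_\varrho$ such that, for all but at most $J$ integers $j\ge0$, we have $C_iA^{k+jL}e\ne0$ for every $(k,i)\in K$.

Let $e'$ be the spectral component of $e$ along the nonzero eigenvalues of $A$. Then $A^te=A^te'$ for $t\ge n$. Let $\mathcal Z$ be the set of pairs $(k,i)$, with $0\le k<L$, such that $C_iA^{k+jL}e'=0$ for all $j\ge0$. The space
\[
\{z\in\mathbb C^n:\ C_iA^{k+jL}z=0\ \text{ for all }(k,i)\in\mathcal Z,\ j\ge0\}
\]
is invariant under $A^L$ and contains $e'$. So it contains the spectral components of $e'$ with respect to $A^L$. Since $\Pi e'\ne0$, it contains an eigenvector $v$ of $A^L$ whose eigenvalue has modulus $\varrho^L$. The set $K=K(v)$ belongs to $\mathcal K_\varrho$ and is disjoint from $\mathcal Z$.

For $(k,i)\in K$, some coordinate of $j\mapsto C_iA^{k+jL}e'$ is therefore a nonzero linear recurrence sequence of order at most $n$. Its characteristic roots are nonzero eigenvalues of $A^L$. By the choice of $L$, no ratio of two distinct such roots is a root of unity. By Schmidt's theorem, the sequence has at most $z(n)$ zeros. Discarding these zeros for each $(k,i)\in K$, together with the values $j<n$, proves the claim.

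Let $\mathcal F_N$ be the family of sets obtained from some $K^N$, with $K\in\mathcal K_\varrho$, by emptying at most $J$ of its $N$ periods. It has at most $|\mathcal K_\varrho|(N+1)^J$ members. Each $K'\in\mathcal F_N$ is a concatenation of at most $J$ empty periods and at most $J+1$ powers of $K$. By Lemma \ref{lem:b}(a) and (c), and because $\gamma<1$, we have $b_s(K')\le\kappa^{3J+1}\gamma^{N-J}$.

Let $\phi_0^{K'},\phi_1^{K'}$ be the optimal functions from Lemma \ref{lem:b}(b), and define
\[
\Phi=\gamma^N+\sum_{K'\in\mathcal F_N}\big(\phi_0^{K'}+\phi_1^{K'}\big).
\]
Property (a) follows from the two bounds above. In the situation of (b), the claim provides $K'\in\mathcal F_N$ such that $C_iA^te\ne0$ for all $(t,i)\in K'$. No sample of $K'$ is then clean in both words, so $\theta\sim_{K'}\theta'$. Property (b) now follows from \eqref{eq:dual}. \qed

\end{document}
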